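# The Limits of Parameter Tuning in Fair Resource Allocation across Multiple Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The framework PRA of Huang, Ng, Lakshmanan and Xiao divides $L$ partitions of indivisible items among $K$ groups by maximizing a welfare function with one inequality-aversion parameter per group. With parameters calibrated to the population shares, every group is within $O(K)$ items of its proportional quota on every partition. We ask how far any other choice of parameters can reduce this gap.

Suppose that $K\ge3$, all quotas are at least $K$, and partition sizes differ by a factor of at most $\rho>1$. For $L\ge\log^2K$, we prove that the worst-case gap under the best parameters is

$$\Theta\Big(\min\Big\{K,\ \sqrt{K\log(1+L/K)}+\rho\log(2+K/\rho)\Big\}\Big).$$

For $2\le L<\log^2K$, our bounds differ by a factor of $O(\sqrt{\log K})$. Tuning therefore helps greatly on few partitions of similar size, whereas two partitions of very different sizes can force a gap of $\Omega(K)$. It is also NP-hard to distinguish instances where some parameters give a gap below $1$ from instances where all parameters give a gap of $\Omega(\sqrt K)$, when sizes are written in binary.

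**Keywords:** Resource allocation; Fairness; Apportionment; Discrepancy; Lower bounds

## 1 Introduction

Many allocation tasks ask that several pools of items each be divided among the same groups in proportion to group size. Flats in each region are divided among ethnic groups, for example, and seats in each course among departments. The proportional amounts, called *quotas*, are rarely integers. A basic measure of an allocation is therefore its *gap*, the largest difference between what a group receives from a pool and its quota there.

Huang et al. [11] propose PRA for such tasks. Each group $k$ has a parameter $\alpha_k\in(0,1)$, and a share $y$ of a pool, or *partition*, contributes $y^{\alpha_k}$ to the welfare. A greedy algorithm maximizes the total. For divisible items, every positive target is reached by some $\alpha$ [11, Theorem 2]. For indivisible items, parameters *calibrated* to the proportional target give a gap of $O(K)$ [11, Lemma 4].

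This leaves open whether the linear gap is due to the calibration or to the framework. Indivisibility alone does not explain it, since largest-remainder rounding has a gap below $1$. On one partition with quotas at least $1$, PRA can be tuned to reproduce that rounding. The difficulty is that the same $K$ parameters must serve all $L$ partitions.

We determine the cost of this sharing. A small change in $\alpha_k$ moves the point at which group $k$ is rounded up, and it does so on all partitions at once. On partitions of nearly equal size, choosing these offsets is a discrepancy problem. On partitions of unequal size, an offset that helps a small partition is magnified on a large one. The two effects give the two terms of our bound.

We obtain the following results for instances whose quotas are all at least $K$. Up to rounding, this is the range in which the guarantee "quota minus $K$" is informative for every group.

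- **A smaller gap.** Suitably miscalibrated parameters have a gap of $O\big(\sqrt{K\log(1+L/K)}+\rho\min\{L,\log(2+K/\rho)\}\big)$, where $\rho$ bounds the ratio of partition sizes (Section 3). Calibrated parameters can have a gap of $\Omega(K)$ on a single partition.
- **A lower bound for all parameters.** The smaller of this bound and $K$ is optimal up to a constant when $L\ge\log^2K$, and also when $L\ge2$ is fixed. For other $L\ge2$ it is optimal up to $O(\sqrt{\log K})$. This holds even when $\alpha$ is chosen with full knowledge of the instance (Section 4).
- **Hardness of tuning.** With $O(K)$ partitions of nearly equal size, written in binary, a gap of $O(\sqrt K)$ is attainable in randomized polynomial time. A gap of $o(\sqrt K)$ is NP-hard to attain, even when some $\alpha$ has a gap below $1$ (Section 4.2).

The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Notations and Definitions

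An instance has disjoint agent groups $\mathcal N_1,\dots,\mathcal N_K$ and item partitions of sizes $M_1,\dots,M_L$. As in [11], each group has more agents than there are items. An *allocation* is a nonnegative integer matrix $U$ with $\sum_kU_{k\ell}=M_\ell$ for every $\ell$.

We write $[n]=\{1,\dots,n\}$ and $\lfloor y\rceil=\lfloor y+1/2\rfloor$. The function $\log$ has base $2$, and all implied constants are absolute.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $x_k$ | population share of group $k$ |
| $q_{k\ell}=x_kM_\ell$ | quota of group $k$ on partition $\ell$ |
| $Q$ | smallest quota |
| $\rho$ | upper bound on the *spread* $\max_\ell M_\ell/\min_\ell M_\ell$ |
| $\sigma(K,L)$ | $\sqrt{K\log(1+L/K)}$ |
| $\Lambda$ | $\log(2+K/\rho)$ |

Note that $\sigma(K,L)\ge\sqrt{\min\{K,L\}}$, and that $\sigma(K,L)=\Theta(\sqrt L)$ for $L\le K$.

The *discrepancy* of a $J\times n$ matrix is $\operatorname{disc}(A)=\min_{z\in\{\pm1\}^n}\|Az\|_\infty$. We use three known facts.

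- **(D1)** If $A\in[-1,1]^{J\times n}$, then $\operatorname{disc}(A)=O(\sigma(n,J))$ [20]. Such signs can be found in randomized polynomial time [16].
- **(D2)** For all $n,J\ge1$, some $A\in\{0,1\}^{J\times n}$ has $\operatorname{disc}(A)=\Omega(\min\{n,\sigma(n,J)\})$. This is the standard bound for random set systems, padded with zero columns when $J<n$; see [18, Chapter 4].
- **(D3)** For some $c_0>0$, given $A\in\{0,1\}^{J\times n}$ with $J=O(n)$, it is NP-hard to distinguish $\operatorname{disc}(A)=0$ from $\operatorname{disc}(A)\ge c_0\sqrt n$ [7].

### 2.2 Welfare and Prices

For $\alpha\in(0,1)^K$, the welfare is $\mathcal W(U,\alpha)=\sum_{k,\ell}(U_{k\ell}/M_\ell)^{\alpha_k}$. We call its maximizers *$\alpha$-optimal*. PRA returns such an allocation [11, Theorem 1].

Let $h_k(y)=\alpha_ky^{\alpha_k-1}$, a decreasing bijection of $(0,\infty)$. The vector $\alpha$ is *calibrated* if $h_k(x_k)$ is the same for all $k$, which is the condition imposed in [11, Section 3.3].

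The gain from the $j$-th item of group $k$ on partition $\ell$, multiplied by $M_\ell$, is

$$G_{k\ell}(j)=\int_{j-1}^{j}h_k(t/M_\ell)\,dt .$$

It is strictly decreasing in $j$, and we put $G_{k\ell}(0)=\infty$. No transfer of one item improves an $\alpha$-optimal $U$. Hence there are *prices* $\lambda_\ell>0$ with

$$G_{k\ell}(U_{k\ell})\ \ge\ \lambda_\ell\ \ge\ G_{k\ell}(U_{k\ell}+1)\qquad\text{for all }k,\ell. \tag{1}$$

### 2.3 Problem Definition

**Definition 1 (Gap).** The gap of an allocation is $\operatorname{gap}(U)=\max_{k,\ell}|U_{k\ell}-q_{k\ell}|$. The *tuned gap* of an instance is the least gap of an allocation that is $\alpha$-optimal for some $\alpha\in(0,1)^K$.

**Definition 2 (Worst-case tuned gap).** $\Gamma(K,L,\rho)$ is the supremum of the tuned gap over instances with $K$ groups, at most $L$ partitions, spread at most $\rho$, and $Q\ge K$.

Our main result bounds this quantity from both sides. Neither bound depends on how PRA breaks ties.

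**Theorem 1.** *There are constants $c,C>0$ such that, for all $K\ge3$, $L\ge2$ and $\rho>1$,*

$$c\min\big\{K,\ \sigma(K,L)+\rho\min\{\sqrt L,\Lambda\}\big\}\ \le\ \Gamma(K,L,\rho)\ \le\ C\min\big\{K,\ \sigma(K,L)+\rho\min\{L,\Lambda\}\big\}.$$

*In particular, $\Gamma=\Theta(\min\{K,\sigma(K,L)+\rho\Lambda\})$ for $L\ge\log^2K$. The two sides always agree within a factor of $O(\sqrt{\log K})$.*

**Table 2: Special cases of Theorem 1.** The guarantee of [11] is $O(K)$ in every row.

| Partitions | Spread | $\Gamma(K,L,\rho)$ |
|---|---|---|
| $L=2$ | $\rho>1$ | $\Theta(\min\{K,\rho\})$ |
| $\log^2K\le L\le K$ | $1<\rho\le2$ | $\Theta(\sqrt L)$ |
| $2K\le L\le2^K$ | $1<\rho\le2$ | $\Theta(\sqrt{K\log(L/K)})$ |
| $\log^2K\le L\le K$ | $\sqrt K\le\rho\le K/2$ | $\Theta(\rho\log(K/\rho))$ |

## 3 Tuning with a Small Gap

### 3.1 From Weights to Parameters

When all parameters are small, PRA behaves like a divisor method that rounds at logarithmic means; compare [14]. Put $m_0=0$ and $m_j=1/\ln(1+1/j)$ for $j\ge1$. The logarithmic mean lies between the geometric and arithmetic means, so

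$$j+\tfrac12-\tfrac1{8j}\ \le\ m_j\ <\ j+\tfrac12\qquad(j\ge1). \tag{2}$$

For $y>0$, let $R(y)$ be the integer $j\ge1$ with $m_{j-1}<y\le m_j$. Then $|R(y)-y|\le1$. We call the numbers $m_j$ *marks*.

**Lemma 1.** *Let $w\in(0,\infty)^K$ be such that no $w_kM_\ell$ is a mark, and let $V_{k\ell}=R(w_kM_\ell)$. For all sufficiently small $\varepsilon>0$, every $(\varepsilon w)$-optimal $U$ satisfies*

$$|U_{k\ell}-V_{k\ell}|\le\Big|M_\ell-\sum_{i}V_{i\ell}\Big|\qquad\text{for all }k,\ell.$$

It thus suffices to find weights near $x$ whose separate roundings nearly add up on every partition.

### 3.2 Determination of $\alpha$

Assume $Q\ge2$. Let $M_*=\min_\ell M_\ell$ and $s_\ell=M_\ell/M_*\in[1,\rho]$. We use weights $w_k=x_k+\theta_k/M_*$, so that $w_kM_\ell=q_{k\ell}+s_\ell\theta_k$.

The first step is a random offset that makes rounding almost unbiased at every scale $s_\ell$. Let $T=\min\{L,\lceil\Lambda\rceil,\lfloor Q\rfloor\}$, and let $u_1,\dots,u_T$ be independent and uniform on $[-\frac12,\frac12]$. Define

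$$\vartheta=\sum_{\ell=1}^Lu_\ell/s_\ell\quad\text{if }T=L,\qquad\qquad\vartheta=\sum_{i=1}^Tu_i\quad\text{if }T<L.$$

In both cases $\mathbb E\vartheta=0$ and $|\vartheta|\le T/2$.

**Lemma 2.** *For all $k,\ell$, we have $q_{k\ell}+s_\ell\vartheta\ge Q/2$ and $|\mathbb E\,R(q_{k\ell}+s_\ell\vartheta)-q_{k\ell}|\le\rho/K+2/Q$.*

The second step fixes one outcome for each group. The sum of the offsets will be magnified by up to $\rho$, so one coordinate needs more accuracy than the others.

**Lemma 3.** *Let $Y_1,\dots,Y_K$ be random vectors in $[-1,1]^{1+L}$, with coordinates $0,\dots,L$. Suppose that $Y_k$ lies in a set $\mathcal Y_k$ almost surely. There are $y_k\in\mathcal Y_k$ such that $\sum_k(y_k-\mathbb EY_k)$ has absolute value at most $3$ in coordinate $0$ and $O(\sigma(K,L))$ in every other coordinate.*

Together, the three lemmas give the upper bound in a form that also covers small quotas.

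**Theorem 2.** *Every instance with $Q\ge2$ and spread at most $\rho$ has a parameter vector $\alpha$ such that every $\alpha$-optimal $U$ satisfies*

$$\operatorname{gap}(U)=O\big(\min\{K,\ \sigma(K,L)+\rho\min\{L,\Lambda\}+K/Q\}\big).$$

*For $\rho\le K$, such an $\alpha$ can be found in randomized polynomial time.*

## 4 Lower Bounds for Arbitrary Parameters

### 4.1 Reduction to Rounding Tests

Throughout this section, $n=K-1\ge2$. Group $K$ is a majority, and groups $1,\dots,n$ are minorities.

A lower bound must cover parameters that are far from zero. A group with $\alpha_k$ near $1$ responds strongly to the price, so it might absorb the rounding errors of other groups. The next lemma shows that a large majority prevents the minorities from doing this.

**Lemma 4.** *Suppose that $x_K\ge3/4$, that $x_k\le1/8$ for $k\in[n]$, and that $Q\ge10D$ with $D\ge1$. Let $U$ be $\alpha$-optimal with $\operatorname{gap}(U)\le D$, and put $w_k=h_k^{-1}(h_K(x_K))$. Then*

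$$|U_{k\ell}-w_kM_\ell|\le\tfrac12+\tfrac1Q+12Dx_k\qquad\text{for all }k\in[n],\ \ell\in[L].$$

Each minority is thus rounded almost to the nearest integer, and the majority receives the remainder. We model this as follows.

**Definition 3 (Rounding test).** A test $\ell$ consists of a rational *scale* $s_\ell\ge1$, rational *phases* $a_{1\ell},\dots,a_{n\ell}$, and a *sign* $\chi_\ell\in\{\pm1\}$. For a list of tests and $\theta\in\mathbb R^n$, define

$$E_\ell(\theta)=\sum_{k\in[n]}\big(\lfloor a_{k\ell}+s_\ell\theta_k\rceil-a_{k\ell}\big),\qquad\operatorname{cost}(\theta)=\max_\ell\max\big\{s_\ell\|\theta\|_\infty,\ \chi_\ell E_\ell(\theta)\big\}.$$

A *two-sided test* is a pair of tests that differ only in sign.

**Construction.** Given $L$ tests, choose integers $D\ge1$, $B\ge8n$ and $Z\ge DB^{L+2}$ such that every $s_\ell Z$ is a multiple of $B^{L+1}$. Let $\tau=30D/B$. With $\operatorname{frac}$ denoting the fractional part, set

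$$b_{k\ell}=\lfloor B\operatorname{frac}(a_{k\ell}+\chi_\ell\tau)\rfloor,\qquad x_k=\frac1B+\sum_{\ell=1}^L\frac{b_{k\ell}}{B^{\ell+1}},\qquad M_\ell=s_\ell Z+B^\ell \tag{3}$$

for $k\in[n]$ and $\ell\in[L]$. Let $x_K=1-\sum_{k\in[n]}x_k$, and give each group $k$ exactly $x_kB^{L+2}\sum_\ell M_\ell$ agents.

Each partition reads one base-$B$ digit of each minority share. The shift $\chi_\ell\tau$ ensures that the slack in Lemma 4 can only make the test harder to pass.

**Lemma 5.** *The instance (3) has $Q\ge K$. If some $\alpha$-optimal allocation has gap at most $D$, then some $\theta$ has $\operatorname{cost}(\theta)\le5D$. If this $\alpha$ is calibrated, one can take $\theta=0$.*

**Corollary 1.** *Consider at most $L$ tests with $\max_\ell s_\ell/\min_\ell s_\ell<\rho$. If $\operatorname{cost}(\theta)\ge\Delta$ for every $\theta$, then $\Gamma(K,L,\rho)\ge\Delta/10$.*

A single test already shows that Theorem 2 has to give up calibration.

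**Corollary 2.** *For $K\ge22$, there is an instance with one partition and $Q\ge K$ on which every calibrated $\alpha$ gives a gap of at least $(K-1)/40$.*

### 4.2 The Cost of Many Partitions

When all scales are equal and all phases are $0$ or $\frac12$, an offset acts as a choice of sign.

**Lemma 6.** *Let $A\in\{0,1\}^{J\times n}$, and append a zero row. For each of the $J+1$ rows $j$, take a two-sided test with scale $1$ and phases $A_{jk}/2$. Then $\operatorname{cost}(\theta)\ge\operatorname{disc}(A)/4$ for every $\theta$.*

With (D2), this gives the term $\sigma(K,L)$ in Theorem 1. A signing of discrepancy zero can also be converted into parameters, which yields a hardness result.

**Theorem 3.** *For some $c_1>0$, it is NP-hard to distinguish the following two cases, with sizes written in binary.*

1. *For some $\alpha$, every $\alpha$-optimal allocation has a gap below $1$.*
2. *For every $\alpha$, every $\alpha$-optimal allocation has a gap of at least $c_1\sqrt K$.*

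*This holds for instances with $L=O(K)$, $Q\ge K$ and spread at most $1.01$.*

Theorem 2 efficiently attains a gap of $O(\sqrt K)$ on all such instances, so the order $\sqrt K$ is tight.

### 4.3 The Cost of Unequal Partitions

A large partition forces all offsets to be small. A small partition can then make every minority round in the same direction.

**Lemma 7.** *For every integer $S\ge2$, there are two tests, with scales $1$ and $S$, such that $\operatorname{cost}(\theta)\ge\min\{S,n\}/4$ for every $\theta$.*

The logarithmic factor needs a further idea. We use tests that force $n$ integers, derived from the offsets, to be almost equidistributed modulo every $d\in\{P+1,\dots,2P\}$. An interpolation argument shows that integers of absolute value at most $P^2/40$ cannot do this with error below $n2^{-O(P)}$. Hence some offset must have size $\Omega(P)$, and a large partition magnifies it.

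**Lemma 8.** *Let $S\ge2$ and $P\ge9$ be integers with $n\ge64^PS$. There are at most $4P^2$ tests, with scales in $[1,S]$, such that $\operatorname{cost}(\theta)\ge SP/160$ for every $\theta$.*

Lemmas 6–8 and Corollary 1 give the lower bound in Theorem 1.

## 5 Related Work

**Allocation under Diversity Constraints.** Benabbou et al. [4] study the utility lost to hard group quotas in public housing. Huang et al. [11] replace such quotas by welfare parameters. Their $O(K)$ bound is the only earlier bound on the gap of PRA that we know. Their results for divisible items are unaffected by ours.

**Divisor Methods and Quota.** It is classical that divisor methods violate quota [2], and Corollary 2 is an instance of that phenomenon. Lauwers and Van Puyenbroeck [14] relate rounding at generalized logarithmic means to entropy indices. Kawane, Nagano and Izunaga [12] fit one weight per region so that a divisor method reproduces one observed apportionment. Our problem fits one parameter per group to many house sizes at once.

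Cembrano et al. [6] show that randomizing over stationary divisor methods leaves a worst-case deviation linear in the house size. They also give a randomized variant that meets the house size in expectation, with tail bounds on the error. That variant is the closest precursor of Section 3. Our setting requires exact totals, fixed weights, and a guarantee on all partitions simultaneously.

**Discrepancy.** Facts (D1)–(D3) come from [7, 16, 18, 20]. Selecting one vector from each of several families is *colorful* vector balancing. Bansal et al. [3] treat it with the rounding method of Lovász, Spencer and Vesztergombi [15]. Ambrus and Bozzai [1] prove the $O(\sqrt d)$ bound for the maximum norm in dimension $d$. Lemma 3 is a variant of these results with one more accurate coordinate. Manurangsi and Suksompong [17] use discrepancy for fair division among groups. There the items are signed and the constraints come from valuations, while here the groups are signed and the constraints come from partition sizes.

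**Dither and Trigonometric Sums.** Removing rounding bias by uniform noise, or by sums of uniform variables, is standard in quantization [10, 19]. The cosine sum in Lemma 8 imitates a frequency outside its own band, as in superoscillation [5]. Kozma and Oravecz [13] study zero-free intervals of such sums. The length $P^2$ for moduli of size $P$ is familiar from the large sieve [8], and the interpolation estimate is classical [9]. Our contribution is to connect these tools to shared welfare parameters and to obtain matching bounds.

## 6 Conclusion

For quotas at least $K$, we determined the best worst-case gap of PRA up to a constant when $L\ge\log^2K$ or $L\ge2$ is fixed. The remaining range leaves a factor of $O(\sqrt{\log K})$, between $\min\{\sqrt L,\Lambda\}$ and $\min\{L,\Lambda\}$, which we have not closed.

The results concern additive deviation from quota. We make no claim that the parameters of Theorem 2 improve the Atkinson index. Our hard instances have partition sizes exponential in $L$, and the constants are not optimized. It would be useful to know whether polynomial sizes suffice.

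## A Appendix

### A.1 Formal Proofs for Section 3

**Proof of Lemma 1.** Let $\alpha=\varepsilon w$ and $\varepsilon\to0$. Then $G_{k\ell}(1)/\varepsilon\to\infty$, and for $j\ge1$,

$$\frac{G_{k\ell}(j+1)}{\varepsilon}=w_kM_\ell\int_j^{j+1}\Big(\frac t{M_\ell}\Big)^{\varepsilon w_k}\frac{dt}t\ \longrightarrow\ \frac{w_kM_\ell}{m_j}. \tag{4}$$

We have $m_{V_{k\ell}-1}<w_kM_\ell<m_{V_{k\ell}}$. So for small $\varepsilon$, we get $G_{k\ell}(V_{k\ell})>\varepsilon>G_{k\ell}(V_{k\ell}+1)$ for all $k,\ell$.

Fix $\ell$ and apply (1). If $\lambda_\ell\le\varepsilon$, then $G_{k\ell}(U_{k\ell}+1)<G_{k\ell}(V_{k\ell})$, so $U_{k\ell}\ge V_{k\ell}$ for every $k$. If $\lambda_\ell>\varepsilon$, then $G_{k\ell}(U_{k\ell})>G_{k\ell}(V_{k\ell}+1)$, so $U_{k\ell}\le V_{k\ell}$ for every $k$. In both cases the differences $U_{k\ell}-V_{k\ell}$ have a common sign and sum to $M_\ell-\sum_iV_{i\ell}$. ∎

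**Proof of Lemma 2.** Put $y=q_{k\ell}+s_\ell\vartheta=s_\ell(x_kM_*+\vartheta)$. Since $x_kM_*\ge Q$ and $|\vartheta|\le Q/2$, we have $y\ge Q/2\ge1$. Also $\mathbb Ey=q_{k\ell}$.

*Replacing $R$ by nearest rounding.* The difference $R(y)-\lfloor y\rceil$ is $1$ if $m_j<y<j+\frac12$ for some $j\ge1$, and $0$ otherwise. In the first case $j>y-\frac12\ge Q/4$. By (2), $y$ is then within $1/(2Q)$ below a half-integer.

Conditioned on all but one suitably chosen $u_i$, the variable $y$ is uniform on an interval of length at least $1$. Its density modulo $1$ is therefore at most $2$. Hence $0\le\mathbb E(R(y)-\lfloor y\rceil)\le1/Q$.

*The bias of nearest rounding.* If $T=L$, then $y$ has the independent summand $u_\ell$. It is thus uniform modulo $1$, and $\mathbb E(\lfloor y\rceil-y)=0$.

If $T<L$, we use the Fourier series

$$\lfloor y\rceil-y=\sum_{j\ge1}(-1)^j\frac{\sin2\pi jy}{\pi j},$$

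which converges almost everywhere with bounded partial sums. Since $s_\ell\ge1$,

$$|\mathbb Ee^{2\pi ijy}|=\Big|\frac{\sin\pi js_\ell}{\pi js_\ell}\Big|^T\le(\pi j)^{-T}.$$

It follows that $|\mathbb E(\lfloor y\rceil-y)|\le\sum_{j\ge1}(\pi j)^{-T-1}\le2^{-T}$. This is at most $\rho/K$ if $T=\lceil\Lambda\rceil$, and at most $1/Q$ if $T=\lfloor Q\rfloor$. ∎

**Proof of Lemma 3.** By the law of large numbers, for some $r$ we can choose a list of $2^r$ points from each $\mathcal Y_k$ so that the sum of the list averages is within $1$ of $\sum_k\mathbb EY_k$ in every coordinate. We repeatedly halve all lists.

Suppose the lists have length $2^i$ with $i\ge1$. Pair the points within each list, and let $v_1,\dots,v_p\in[-1,1]^{1+L}$ be the half-differences of the pairs, where $p=2^{i-1}K$. Keeping one point of each pair changes the sum of the averages by $2^{1-i}\sum_t\pm v_t$, and we may choose the signs freely.

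Orient and order the $v_t$ so that their coordinates $0$ are nonnegative and nonincreasing. Append a zero vector if $p$ is odd, and put $v'_t=v_{2t-1}-v_{2t}$. The coordinates $0$ of the $v'_t$ are nonnegative and sum to at most $1$. Thus every signed sum of the $v'_t$ has coordinate $0$ in $[-1,1]$.

Apply (D1) to the other coordinates of the vectors $v'_t/2$, padded with zero vectors to $p$ columns. We obtain a signed sum of the $v'_t$, and hence of the $v_t$, whose other coordinates are $O(\sigma(p,L))$. Moreover, $\sigma(p,L)\le2^{(i-1)/2}\sigma(K,L)$.

This round changes coordinate $0$ by at most $2^{1-i}$ and each other coordinate by $O(2^{-i/2}\sigma(K,L))$. Summing over $i=r,\dots,1$ and adding the initial error proves the lemma. ∎

**Proof of Theorem 2.** The quotas are rational and the positive marks are irrational. Lemma 1 therefore applies to $w=x$ and gives a gap of at most $K+1$.

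For the other bound, let $Y_k$ have coordinate $0$ equal to $\vartheta/T$, and coordinate $\ell$ equal to

$$R(q_{k\ell}+s_\ell\vartheta)-(q_{k\ell}+s_\ell\vartheta).$$

Exclude the null set of values of $\vartheta$ for which some argument of $R$ is a mark. Lemmas 2 and 3 give $\theta_1,\dots,\theta_K\in[-T/2,T/2]$ with $|\sum_k\theta_k|\le3T$, such that $V_{k\ell}=R(q_{k\ell}+s_\ell\theta_k)$ satisfies

$$\Big|\sum_kV_{k\ell}-M_\ell-s_\ell\sum_k\theta_k\Big|\le O(\sigma(K,L))+\rho+2K/Q .$$

Hence $|\sum_kV_{k\ell}-M_\ell|=O(\sigma(K,L)+\rho T+K/Q)$. Also $|V_{k\ell}-q_{k\ell}|\le1+\rho T/2$. Apply Lemma 1 to the positive weights $w_k=x_k+\theta_k/M_*$, and note that $T=O(\min\{L,\Lambda\})$.

*Running time.* Let $\rho\le K$. By Hoeffding's inequality, independent lists of length $O(K\log(2L))$ meet the initial condition in Lemma 3 with probability at least $0.9$.

The marks are at least $\frac12$ apart. By the conditional uniformity used in Lemma 2, each sampled argument of $R$ is within $\delta$ of a mark with probability $O(\delta)$. For a suitable $\delta=1/\operatorname{poly}(K,L)$, all sampled arguments avoid this with probability at least $0.9$. Polynomially many bits then suffice for the samples and for evaluating $R$.

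For the relevant $j=O(M_\ell)$, the relative error in (4) is $O(\varepsilon\log(2M_\ell))$. We may therefore take $\varepsilon=1/\operatorname{poly}(K,L,\max_\ell M_\ell)$, which has polynomial bit length. Each halving round takes randomized polynomial time by (D1). ∎

### A.2 Formal Proofs for Section 4

**Proof of Lemma 4.** Let $y_{k\ell}=h_k^{-1}(\lambda_\ell)$, with the prices from (1).

*Step 1: every group is rounded almost to the nearest integer.* For $j\ge2$, we have $G_{k\ell}(j)=h_k(\xi/M_\ell)$, where $\xi$ is the power mean of order $\alpha_k-1\in(-1,0)$ of the uniform distribution on $[j-1,j]$. This mean lies between the harmonic mean $m_{j-1}$ and the arithmetic mean $j-\frac12$.

Since $U_{k\ell}-1\ge Q-2D\ge0.8Q$, condition (1) gives $m_{U_{k\ell}-1}\le y_{k\ell}M_\ell\le U_{k\ell}+\frac12$. By (2),

$$|U_{k\ell}-y_{k\ell}M_\ell|\le\tfrac12+\tfrac1Q\qquad(k\in[K]). \tag{5}$$

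Consequently $|y_{k\ell}-x_k|\le2D/M_\ell\le x_k/5$. In particular, $y_{K\ell}\ge\frac12$, and $y_{k\ell}\le\frac14$ for $k\in[n]$.

*Step 2: the minority parameters are below $\frac12$.* Using $\alpha_K\le e^{\alpha_K-1}$, we get for $k\in[n]$

$$\alpha_k4^{1-\alpha_k}\le h_k(y_{k\ell})=\lambda_\ell=h_K(y_{K\ell})\le\alpha_K2^{1-\alpha_K}<1 .$$

The function $a\mapsto\ln(a4^{1-a})$ is concave and vanishes at $\frac12$ and $1$. It is thus nonnegative on $[\frac12,1]$, which forces $\alpha_k<\frac12$.

*Step 3: the price has little effect on the minorities.* Dividing $h_k(w_k)=h_K(x_K)$ by $h_k(y_{k\ell})=h_K(y_{K\ell})$ gives

$$\frac{w_k}{y_{k\ell}}=(1+u)^p,\qquad u=\frac{x_K}{y_{K\ell}}-1,\qquad p=\frac{1-\alpha_K}{1-\alpha_k}\in(0,2).$$

By Step 1, $|u|\le\min\{\frac14,4D/M_\ell\}$. Hence $|(1+u)^p-1|\le|(1+u)^2-1|\le9D/M_\ell$. Since $y_{k\ell}\le1.2x_k$, we obtain $|w_k-y_{k\ell}|M_\ell\le12Dx_k$. Combine this with (5). ∎

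**Proof of Lemma 5.** For $k\in[n]$ we have $1/B\le x_k<2/B\le1/8$. Thus $x_K\ge1-2n/B\ge3/4$. Also $Q\ge Z/B\ge DB^2\ge\max\{10D,B,K\}$.

For $k\in[n]$, the number $x_ks_\ell Z$ is an integer, and the fractional part of $x_kB^\ell$ lies in $[b_{k\ell}/B,(b_{k\ell}+1)/B)$. So there are integers $I_{k\ell}$ with

$$q_{k\ell}=I_{k\ell}+a_{k\ell}+\chi_\ell\tau+e_{k\ell},\qquad|e_{k\ell}|\le1/B. \tag{6}$$

Let $U$ be $\alpha$-optimal with gap at most $D$. Lemma 4 gives $|U_{k\ell}-w_kM_\ell|\le\frac12+25D/B$. As $B\ge16$, it follows that $|w_k-x_k|M_\ell\le4D$.

Put $\theta_k=(w_k-x_k)Z$. Then $s_\ell|\theta_k|\le4D$. If $\alpha$ is calibrated, then $w_k=x_k$ and $\theta=0$. Furthermore,

$$w_kM_\ell=q_{k\ell}+s_\ell\theta_k+(w_k-x_k)B^\ell,$$

and the last term has absolute value at most $4DB^L/Z\le1/B$. With (6), this yields

$$\big|U_{k\ell}-I_{k\ell}-(a_{k\ell}+s_\ell\theta_k)-\chi_\ell\tau\big|\le\tfrac12+27D/B<\tfrac12+\tau .$$

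If $\chi_\ell=1$, the integer $U_{k\ell}-I_{k\ell}$ exceeds $a_{k\ell}+s_\ell\theta_k-\frac12$. If $\chi_\ell=-1$, it is less than $a_{k\ell}+s_\ell\theta_k+\frac12$. In both cases,

$$\chi_\ell\lfloor a_{k\ell}+s_\ell\theta_k\rceil\le\chi_\ell(U_{k\ell}-I_{k\ell}).$$

We sum over the minorities and use (6):

$$\chi_\ell E_\ell(\theta)\le\chi_\ell\sum_{k\in[n]}(U_{k\ell}-q_{k\ell})+n\Big(\tau+\frac1B\Big)\le\chi_\ell(q_{K\ell}-U_{K\ell})+\frac{31nD}B\le5D.\qquad∎$$

**Proof of Corollary 1.** If $\Delta\le5$, take $K$ equal groups and one partition of $K^2+1$ items. Some group receives at least $K+1$ items, so every allocation has a gap of at least $1-1/K\ge\Delta/10$.

If $\Delta>5$, take $D=\lceil\Delta/5\rceil-1$, so that $\Delta/10\le D<\Delta/5$. Use (3) with $B=8n$. As $Z$ grows, the spread tends to $\max_\ell s_\ell/\min_\ell s_\ell$, so it is eventually at most $\rho$. By Lemma 5, the tuned gap exceeds $D$. ∎

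**Proof of Corollary 2.** Take one test with scale $1$, all phases $\frac14$, and sign $-1$. Then $\operatorname{cost}(0)=n/4$. Apply Lemma 5 with $D=\lceil n/20\rceil-1$, which satisfies $n/40\le D<n/20$. ∎

**Proof of Lemma 6.** Let $E_j$ be the error of the tests for row $j$, with $j=0$ for the zero row. Put

$$z_k=2\big(\lfloor\theta_k+\tfrac12\rceil-\lfloor\theta_k\rceil\big)-1\in\{\pm1\}.$$

Then $E_j(\theta)-E_0(\theta)=(Az)_j/2$. The tests are two-sided, so $|E_j(\theta)|\le\operatorname{cost}(\theta)$ for every $j$. Hence $\|Az\|_\infty\le4\operatorname{cost}(\theta)$. ∎

**Proof of Theorem 3.** Let $A$ be as in (D3), with $n$ large. Apply (3) to the $L=2J+2$ tests of Lemma 6, with

$$D=\lfloor c_0\sqrt n/21\rfloor,\qquad B=1000nD,\qquad Z=DB^{L+2}.$$

All sizes have $O(n\log n)$ bits, and the spread is at most $1+B^L/Z\le1.01$.

If $\operatorname{disc}(A)\ge c_0\sqrt n$, every $\theta$ has cost above $5D$. By Lemma 5, the tuned gap exceeds $D=\Omega(\sqrt K)$.

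Now suppose that $Az=0$ for some $z\in\{\pm1\}^n$. Put $w_k=x_k+z_k/(4Z)$ for $k\in[n]$ and $w_K=x_K$. These weights are positive and rational, so Lemma 1 applies.

Let partition $\ell$ belong to row $j$, and let $k\in[n]$. By (6), $w_kM_\ell$ is within $32D/B<0.04$ of $I_{k\ell}+A_{jk}/2+z_k/4$. The latter number is at distance $\frac14$ from the nearest half-integer. Since $Q\ge B$, inequality (2) gives

$$V_{k\ell}=R(w_kM_\ell)=I_{k\ell}+A_{jk}(1+z_k)/2.$$

Thus $V_{k\ell}-q_{k\ell}=A_{jk}z_k/2-\chi_\ell\tau-e_{k\ell}$, which has absolute value below $1$.

Because $Az=0$, the sum of these differences over $k\in[n]$ has absolute value at most $31nD/B=0.031$. So $q_{K\ell}$ is within $0.031$ of the integer $M_\ell-\sum_{k\in[n]}V_{k\ell}$, and $V_{K\ell}$ equals this integer. Each column of $V$ therefore has the correct sum. By Lemma 1, $V$ is the only $(\varepsilon w)$-optimal allocation for small $\varepsilon$, and its gap is below $1$. ∎

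**Proof of Lemma 7.** Take two tests with all phases $\frac14$, sign $-1$, and scales $1$ and $S$. If $\operatorname{cost}(\theta)<S/4$, the second test gives $\|\theta\|_\infty<\frac14$. Then $\lfloor\frac14+\theta_k\rceil=0$ for every $k$, and the first test gives $\operatorname{cost}(\theta)\ge n/4$. ∎

**Proof of Lemma 8.** For each $d\in\{P+1,\dots,2P\}$ and $r\in\{0,\dots,d-1\}$, take a two-sided test with scale $2P/d\in[1,2)$ and all phases $r/d-\frac12$. Add any one test of scale $S$. The number of tests is $P(3P+1)+1\le4P^2$.

Suppose that $\Delta=\operatorname{cost}(\theta)<SP/160$, and put $t_k=\lfloor2P\theta_k\rfloor$. The test of scale $S$ gives $|\theta_k|<P/160$. Since $P\ge9$,

$$|t_k|\le P^2/80+1\le P^2/40. \tag{7}$$

*Step 1: equidistribution.* The error of the tests indexed by $(d,r)$ is

$$E_{d,r}=\sum_{k\in[n]}\Big(\Big\lfloor\frac{r+t_k}d\Big\rfloor-\frac rd+\frac12\Big).$$

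This expression has period $d$ in $r$, so $|E_{d,r}|\le\Delta$ for every integer $r$. Moreover,

$$E_{d,r}-E_{d,r-1}=\#\{k:t_k\equiv-r\ (\mathrm{mod}\ d)\}-n/d .$$

Each residue class modulo $d$ thus contains $n/d$ of the $t_k$, up to an error of $2\Delta$. The values $\cos(2\pi r/d)$ sum to zero over a period, and therefore

$$\Big|\sum_{k\in[n]}\cos(2\pi t_k/d)\Big|\le2\Delta d\le4P\Delta. \tag{8}$$

*Step 2: extrapolation to frequency zero.* Fix $t$ with $|t|\le P^2/40$. Interpolate $f(\nu)=\cos(2\pi t\nu)$ at the $P$ nodes $\nu=1/d$ by a polynomial of degree less than $P$. Its value at $0$ is $\sum_dc_df(1/d)$, where the coefficients

$$c_d=\prod_{d'\ne d}\frac{d}{d-d'}$$

do not depend on $t$. The Lagrange remainder formula and $P!\ge(P/e)^P$ give

$$\Big|1-\sum_dc_d\cos(2\pi t/d)\Big|\le\frac{(2\pi|t|)^P}{P!}\prod_d\frac1d\le\Big(\frac{2\pi e|t|}{P^2}\Big)^P\le\frac12. \tag{9}$$

The coefficients satisfy

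$$\sum_d|c_d|\le\sum_{i=1}^P\frac{(2P)^{P-1}}{(i-1)!\,(P-i)!}=\frac{(4P)^{P-1}}{(P-1)!}\le\frac{(4e)^P}4. \tag{10}$$

*Step 3: contradiction.* By (7), inequality (9) applies to every $t_k$. Summing over $k$ and using (8) and (10), we get

$$\frac n2\le\sum_dc_d\sum_{k\in[n]}\cos(2\pi t_k/d)\le P(4e)^P\Delta .$$

Since $2P\le2^P$ and $8e<32$, it follows that $\Delta\ge n32^{-P}\ge2^PS$. This contradicts $\Delta<SP/160$. ∎

### A.3 Proof of the Main Theorem

**Proof of Theorem 1.** The upper bound is Theorem 2 with $Q\ge K$. For the lower bound, it suffices to prove separately that

$$\Gamma=\Omega(\min\{K,\sigma(K,L)\})\qquad\text{and}\qquad\Gamma=\Omega\big(\min\{K,\rho\min\{\sqrt L,\Lambda\}\}\big).$$

*First bound.* If $L\le3$, then $\sigma(K,L)=O(1)$, and the equal-group instance in the proof of Corollary 1 suffices. Otherwise, put $J=\lfloor L/2\rfloor-1\ge1$. Apply Lemma 6 and Corollary 1 to the matrix from (D2). This uses at most $L$ tests, all of scale $1$, and $\sigma(n,J)=\Omega(\sigma(K,L))$.

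*Second bound.* If $\rho<4$, then $\rho\min\{\sqrt L,\Lambda\}=O(\sqrt{\min\{K,L\}})$, so the first bound implies the second. For $\rho\ge4$, put

$$S=\lfloor\rho/2\rfloor,\qquad P=\Big\lfloor\min\Big\{\tfrac12\sqrt L,\ \tfrac16\log(n/S)\Big\}\Big\rfloor .$$

Then $S\ge2$, $\rho/4\le S<\rho$, and $\Lambda\le\log(2+n/S)$.

If $P\ge9$, then $4P^2\le L$, $n\ge64^PS$, and $P=\Omega(\min\{\sqrt L,\Lambda\})$. Lemma 8 and Corollary 1 give $\Gamma\ge SP/1600$, as required.

If $P<9$, then $\min\{\sqrt L,\Lambda\}=O(1)$. Lemma 7 and Corollary 1 give $\Gamma\ge\min\{S,n\}/40$, which suffices.

Finally, $\Lambda\le2\log K$. The two sides of the theorem therefore have the same order when $L\ge\log^2K$. For every $L$, we have $\min\{L,\Lambda\}\le\sqrt\Lambda\,\min\{\sqrt L,\Lambda\}$, so they differ by a factor of $O(\sqrt{\log K})$. ∎
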